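# How Many Samples Must Hurt? Sharp SNR Thresholds in Reconstructing Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under least-squares reconstruction, an extra noisy observation of a bandlimited graph signal can raise the expected error. Sripathmanathan, Dong and Bronstein showed that, at bandwidth $k$, every ordering of the $N$ vertices contains exactly $k$ samples that do so at *some* signal-to-noise ratio (SNR). We determine how many such samples are unavoidable at a *given* SNR. For $k=\alpha N$ and $\mathrm{SNR}\ge1$, the best ordering on the worst graph has asymptotically $k\sqrt{(1-\alpha)/(\mathrm{SNR}-\alpha)}$ of them. Greedy A-optimal sampling never exceeds this number, and on Erdős–Rényi graphs with the normalised Laplacian no ordering does asymptotically better. On balanced stochastic blockmodels, with either Laplacian, every ordering has linearly many such samples at every fixed SNR.

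## I. Introduction

Graph sampling recovers a signal on a network from its values at a subset of the vertices. Most sampling schemes choose these vertices one at a time, and each has a cost. It is therefore important to know whether the next observation will lower the mean squared error (MSE).

Sripathmanathan, Dong and Bronstein [1] proved that, under least-squares (LS) reconstruction, a sample raises the MSE exactly when the SNR is below a threshold $\tau$. They also proved that $\tau>0$ at exactly $k$ steps of any ordering. The size of $\tau$ was left open. The later bound $\tau\ge k/N$ [2] applies only when the noise is stronger than the signal. These results allow a good scheme to avoid the effect at all moderate noise levels.

This paper makes two contributions. First, we evaluate the threshold asymptotically for the best ordering on the worst graph, at almost every sample size below the bandwidth. This gives the number of unavoidable harmful samples, with its exact leading constant. Second, we prove that linearly many harmful samples are unavoidable at every fixed SNR on balanced stochastic blockmodels, sparse or dense. Our lower bounds hold simultaneously for all orderings, including those found by exhaustive search after seeing the graph.

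## II. Related Work

### A. Sample Size

The closest work is [1] and its extension [2], which also treats Laplacian regularisation and bandlimited noise. Under optimal Bayesian reconstruction the MSE is monotone in sample size [3]. The LS effect is a form of double descent. It has been analysed for given sensor sets [4] and bounded below for independent random samples [5].

### B. Subset Selection

Volume sampling bounds the noise sensitivity of the best sample set [6], and Osinsky [7] obtained the same bound greedily. Our upper bound, Theorem 2, is Osinsky's averaging argument read one step at a time. The new results are the lower bounds. The averaged determinants in Appendix C are expected characteristic polynomials of the kind used for restricted invertibility [8].

### C. Random Matrices

*Random* subsets of many tight frames have MANOVA spectra [9], [10], and our threshold curve is the one that this law suggests. Those results do not constrain optimised subsets. Dong and Rudelson [11] bound below the condition numbers of all square submatrices of a matrix with independent entries. Here the matrix consists of eigenvectors of a discrete graph, and we must control the effect of single rows.

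## III. Preliminaries

### A. Graph Signals and Bandlimitedness

Let $G$ be a connected undirected graph with adjacency matrix $A$ and degree matrix $D$. Its shift operator $L$ is the combinatorial Laplacian $D-A$ or the normalised Laplacian $I-D^{-1/2}AD^{-1/2}$.

Let $1\le k<N$ and $\alpha=k/N$. The columns of $U_k$ are orthonormal eigenvectors for the $k$ lowest eigenvalues of $L$. We call $P=U_kU_k^T$ a *$k$-projector* of $L$, and use the same term for other symmetric matrices. Our results hold however ties between eigenvalues are broken.

### B. Sampling and Reconstruction

We observe $x+\sigma\epsilon$ on a vertex set $S$. Here $x\sim\mathcal N(0,P)$ and $\epsilon\sim\mathcal N(0,I)$ are independent, and $\sigma^2=\alpha/\mathrm{SNR}$. Let $M_S$ select the coordinates in $S$, and put $U_S=M_SU_k$ and $P_S=U_SU_S^T$. LS reconstruction applies $U_kU_S^\dagger$ to the observations. By [1],

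$$\mathbb E[\mathrm{MSE}_S]=k-\operatorname{rank}U_S+\sigma^2\xi_2(S),\qquad \xi_2(S)=\|U_S^\dagger\|_F^2. \tag{1}$$

For an ordering $v_1,\dots,v_N$, let $S_m=\{v_1,\dots,v_m\}$ and

$$\Delta_m=\xi_2(S_m)-\xi_2(S_{m-1}),\qquad \tau_m=\alpha\Delta_m .$$

The main theorem of [1] states that

$$\mathbb E[\mathrm{MSE}_{S_m}]>\mathbb E[\mathrm{MSE}_{S_{m-1}}]\iff \mathrm{SNR}<\tau_m. \tag{2}$$

Call a step *informative* if it increases $\operatorname{rank}U_S$, and *redundant* otherwise. It is shown in [1] that $\tau_m>0$ exactly at informative steps.

*Greedy A-optimal sampling* chooses each $v_m$, $m\le k$, to minimise $\operatorname{tr}P_{S_m}^{-1}$, taken to be $\infty$ for a singular matrix.

## IV. Problem Setting

In asymptotic statements we use the following conventions.

- $N\to\infty$ and $\alpha\to\alpha_0\in(0,1)$. "Whp" means with probability tending to one.
- An Erdős–Rényi (ER) graph has edge probability $p$ bounded away from $1$, and $d=Np$ satisfies $d/\log N\to\infty$.
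- A balanced stochastic blockmodel (SBM) has a fixed number of equal blocks. Edges appear independently, with probability $p$ as above within blocks and $p'$ between blocks. Here $p'\asymp p$, and $p'$ is also bounded away from $1$. This includes ER graphs.
- Positive constants $c,C$ may depend on $\alpha_0$ and on the bounds in these assumptions, and may change between occurrences.

## V. Main Results

**Definition 1.** Step $m$ is *harmful* at SNR $s$ if $\tau_m>s$. Let $h_G(s)$ be the minimum number of harmful steps over all orderings of $G$.

By (2), these are the steps that raise the MSE. The minimising ordering may depend on both $G$ and $s$. Define, for $1\le m\le k$,

$$\tau_m^*=\alpha+(1-\alpha)\Big(\frac{k}{k-m+1}\Big)^2,\qquad 
h^*(s)=\begin{cases}k,&0<s\le1,\\[2pt] k\sqrt{\dfrac{1-\alpha}{s-\alpha}},&s>1.\end{cases} \tag{3}$$

Our main result is the following.

**Theorem 1.** For the normalised Laplacian, uniformly in $0<s\le N^{1/7}$,

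$$\max_G h_G(s)=(1-o(1))\,h^*(s), \tag{4}$$

where $G$ ranges over connected graphs on $N$ vertices. For the combinatorial Laplacian, (4) holds for each fixed $s>0$. Both statements hold whether or not edge weights are allowed.

*Proof.* Theorem 2 below gives the upper bound. For the normalised Laplacian, apply Theorem 3(a) with $p=1/2$, noting that $h^*(s)\ge cN^{1-1/14}$. For the combinatorial Laplacian, apply Theorem 3(b) with an even degree $d\sim\sqrt N$. These random graphs are unweighted and whp connected. ∎

The upper bound is attained by a scheme that does not know the SNR.

**Theorem 2.** On every graph, greedy A-optimal sampling has $\tau_m\le\tau_m^*$ for $m\le k$ and $\tau_m\le0$ for $m>k$. It therefore has at most $h^*(s)$ harmful steps at every SNR $s$.

*Proof.* See Appendix B. ∎

One might hope that a non-greedy scheme does much better. The next result rules this out.

**Theorem 3.**

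(a) Let $G$ be an ER graph with the normalised Laplacian. Whp, every ordering satisfies

$$\tau_m\ge\Big(1-\frac1{\log d}\Big)\tau^*_m$$

for all but $O(Nd^{-1/13})$ indices $m\le k$. Consequently, uniformly in $s>0$,

$$h_G(s)\ge(1-o(1))h^*(s)-O(Nd^{-1/13}). \tag{5}$$

(b) Let $G$ be a uniformly random $d$-regular graph, $\log N\ll d\ll N$, with either Laplacian. Then the same statements hold with $o(1)$ in place of $1/\log d$ and $o(N)$ in place of $O(Nd^{-1/13})$.

*Proof.* See Appendix E. ∎

On these graphs, greedy A-optimal sampling thus has $\tau_m=(1-o(1))\tau_m^*$ for all but $o(N)$ indices $m\le k$. This turns (2) into an explicit condition on the SNR, the bandwidth and the sample size.

**Remark 1.** No such lower bound holds on every graph. On a cycle with $k$ odd and dividing $N$, equally spaced vertices give $k$ orthogonal rows of $U_k$, each of squared norm $\alpha$. Sampling them gives $\tau_m=1$ for $m\le k$, so $h_G(s)=0$ for $s\ge1$.

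The proof of Theorem 3 shows that all vertex sets of the same size behave alike. This argument is unavailable when a scheme can exploit communities, or the vertex degrees in the combinatorial Laplacian. A different argument shows that the effect persists.

**Theorem 4.** Let $G$ be a balanced SBM with either Laplacian. For every fixed $s>0$ there is $c(s)>0$ such that whp $h_G(s)\ge c(s)N$.

*Proof.* See Appendix F. ∎

## VI. Numerical Illustration

The following values are evaluations of (3) at $\alpha=0.1$, the ratio used in [1]. We report no simulations.

| SNR | 0 dB | 10 dB | 20 dB | 30 dB |
|---|---|---|---|---|
| $h^*/k$ | 1 | 0.302 | 0.095 | 0.030 |

The experiments in [1], on ER graphs with 1000 vertices, found no increase in MSE for greedy schemes at 20 dB. By Theorem 4, this cannot persist as the graphs grow.

## VII. Discussion

We have shown that greedy A-optimal sampling is asymptotically minimax for the number of harmful samples. For the normalised Laplacian, almost every graph is asymptotically a worst case.

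Several questions remain. We do not claim that the exponent $1/7$ is optimal, although Theorem 2 gives $h_G(s)=0$ once $s\ge k^2$. Theorem 4 does not identify the best $c(s)$. Our lower bounds also leave out bandwidths $k=o(N)$ and graphs of bounded average degree.

## Appendix A. Under LS Reconstruction, $\Delta_m$ Is a Logarithmic Derivative

Write $r_v^T$ for row $v$ of $U_k$. For $\lambda>0$ and $v\notin S$, define

$$\psi_\lambda(S)=\log\det(P_S+\lambda I),\qquad T_\lambda(S)=\operatorname{tr}(P_S+\lambda I)^{-1}=\partial_\lambda\psi_\lambda(S),$$

and $e_\lambda(v|S)=\exp(\psi_\lambda(S\cup\{v\})-\psi_\lambda(S))$. The Schur complement formula gives

$$e_\lambda(v|S)=\min_z\big\{\|r_v-U_S^Tz\|^2+\lambda(1+\|z\|^2)\big\}
=\lambda+\lambda r_v^T(U_S^TU_S+\lambda I)^{-1}r_v. \tag{6}$$

So $e_\lambda(v|S)$ is concave in $\lambda$ and does not increase when $S$ grows.

Let $|S|=n$. We have $\sum_{v\notin S}r_vr_v^T=I-U_S^TU_S$ and $\lambda\operatorname{tr}(U_S^TU_S+\lambda I)^{-1}=k-n+\lambda T_\lambda(S)$. Summing (6) therefore gives

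$$\sum_{v\notin S}e_\lambda(v|S)=k-n+\lambda(N-2n)+\lambda(1+\lambda)T_\lambda(S). \tag{7}$$

Put $z_v=(U_S^T)^\dagger r_v$ and $\ell_v=\|r_v-U_S^Tz_v\|^2$. Expanding the last expression in (6) in an eigenbasis of $U_S^TU_S$ gives

$$e_\lambda(v|S)=\ell_v+\lambda(1+\|z_v\|^2)+O(\lambda^2)\qquad(\lambda\downarrow0). \tag{8}$$

**Lemma 1.** Let $S=S_{m-1}$ and $v=v_m$. Every step has $T_\lambda(S_m)-T_\lambda(S)\le1/\lambda$. An informative step has $\Delta_m=(1+\|z_v\|^2)/\ell_v$, and

$$T_\lambda(S_m)-T_\lambda(S)\le\Delta_m,\qquad \log e_{2\lambda}(v|S)-\log e_\lambda(v|S)\le\lambda\Delta_m .$$

*Proof.* The increment of $T_\lambda$ is $\partial_\lambda\log e_\lambda$. This is at most $1/\lambda$ because $e_\lambda$ is concave and positive on $(0,\infty)$.

Since $\xi_2(S)$ is the sum of the reciprocals of the nonzero eigenvalues of $P_S$,

$$\psi_\lambda(S)=(\dim\ker P_S)\log\lambda+\text{const}+\lambda\xi_2(S)+O(\lambda^2).$$

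An informative step preserves the nullity, so $\Delta_m$ is the derivative of $\log e_\lambda$ at $0$. Equation (8) evaluates it. Both inequalities follow from the concavity of $\log e_\lambda$. ∎

## Appendix B. Proof of Theorem 2

We follow the averaging argument of [7]. Put $B_n=n(N-n+1)/(k-n+1)$. For $n<k$, direct calculation gives

$$B_{n+1}-B_n=\frac{N-2n+B_n}{k-n}=1+\frac{(N-k)(k+1)}{(k-n)(k-n+1)}.$$

Suppose that $P_{S_n}$ is invertible and $\xi_2(S_n)\le B_n$, as holds for $n=0$. Comparing (7) and (8),

$$\sum_{v\notin S_n}\ell_v=k-n,\qquad \sum_{v\notin S_n}(1+\|z_v\|^2)=N-2n+\xi_2(S_n).$$

Some $v$ with $\ell_v>0$ therefore has $(1+\|z_v\|^2)/\ell_v\le B_{n+1}-B_n$. By Lemma 1, the greedy step is informative and has $\Delta_{n+1}\le B_{n+1}-B_n$. This continues the induction.

With $j=k-m+1\le k$, we obtain

$$\tau_m\le\alpha+(1-\alpha)\frac{k(k+1)}{j(j+1)}\le\tau_m^*.$$

All steps after the $k$th are redundant. For $s>1$, a harmful step must have $j<h^*(s)$. For $s\le1$ there are at most $k=h^*(s)$ harmful steps. ∎

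## Appendix C. If All Sets Behave Alike, No Ordering Beats $\tau^*$

Call $P$ *$(\lambda_0,\omega)$-indifferent* if $|\psi_\lambda(S)-\psi_\lambda(S')|\le\omega$ whenever $|S|=|S'|$ and $\lambda\in[\lambda_0,1]$ is an integer power of $2$.

**Lemma 2.** There are $c,C>0$, depending only on a lower bound for $\alpha(1-\alpha)$, with the following property. Suppose that $0<\varepsilon,\delta<c$, that $N\varepsilon^2\delta\ge C$, and that $P$ is $(\lambda_0,\omega)$-indifferent with $\lambda_0\le c\varepsilon\delta^2$. Then every ordering has $\tau_m\ge(1-\varepsilon)\tau_m^*$ for all but at most

$$C\big(\delta N+\omega\varepsilon^{-4}\log(1/\delta)\big)$$

indices $m\le k$.

*Proof.*

*1) The common value.* Let $Q_n(\lambda)$ be the average of $\det(P_S+\lambda I)$ over $|S|=n$. For the values of $\lambda$ in the definition of indifference,

$$|\psi_\lambda(S)-\log Q_{|S|}(\lambda)|\le\omega. \tag{9}$$

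The $Q_n$ are the normalised elementary symmetric functions of the eigenvalues of $P+\lambda I$. By Newton's inequalities, $q_n=Q_n/Q_{n-1}$ is non-increasing in $n$.

Multiply (7) by $\det(P_S+\lambda I)$ and average over $S$, using

$$T_\lambda(S)\det(P_S+\lambda I)=\sum_{v\in S}\det(P_{S\setminus\{v\}}+\lambda I).$$

With $\beta=n/N$ and $x_n=(k-n)/N$, we get for $1\le n\le k$

$$(1-\beta)q_{n+1}=x_n+\lambda(1-2\beta)+\lambda(1+\lambda)\beta/q_n .$$

Let $y_n(\lambda)$ be the positive solution of this equation when both $q_n$ and $q_{n+1}$ are replaced by $y_n$. The left side then increases with $y_n$ and the right side decreases. Hence

$$q_{n+1}\le y_n\le q_n. \tag{10}$$

Set also $y_0=q_1=\alpha+\lambda$. For $n<k$ and $\lambda\le x_n^2/8$, the quadratic formula gives

$$(1-\beta)y_n=x_n+\lambda(1-2\beta)+\lambda\beta(1-\beta)/x_n+O(\lambda^2/x_n^3).$$

Since $\alpha=\beta+x_n$, this yields

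$$\log y_n=\log\frac{k-n}{N-n}+\lambda K(x_n)+O(\lambda^2/x_n^4),\qquad K(x)=1+\frac{\alpha(1-\alpha)}{x^2}, \tag{11}$$

with an absolute implied constant. Note that $\tau_m^*=\alpha K(x_{m-1})$.

*2) Informative steps in a window.* Let $c_1,c_2$ be small constants, chosen below. Consider an integer window $(a,b]$ with $x:=x_b\ge\delta$ and $b-a\le c_2\varepsilon^2xN$. Let $\lambda$ be the power of $2$ in $(c_1\varepsilon x^2/2,\,c_1\varepsilon x^2]$. Taking $c\le c_1/2$ ensures $\lambda\ge\lambda_0$.

Let $B$ be the set of informative steps in the window with $\tau_m<(1-\varepsilon)\tau_m^*$, and let $V_B$ be their vertices. Add the vertices of $V_B$ in order, starting once from $S_a$ and once from $S_b\setminus V_B$. Just before $v_m$ is added, the current set is contained in $S_{m-1}$ in the first case and contains $S_{m-1}$ in the second. By (6), (9) and (10),

$$\sum_{m\in B}\log e_\lambda(v_m|S_{m-1})\le\psi_\lambda(S_a\cup V_B)-\psi_\lambda(S_a)\le|B|\log y_a(\lambda)+2\omega,$$

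$$\sum_{m\in B}\log e_{2\lambda}(v_m|S_{m-1})\ge\psi_{2\lambda}(S_b)-\psi_{2\lambda}(S_b\setminus V_B)\ge|B|\log y_b(2\lambda)-2\omega .$$

From $a$ to $b$, the first term of (11) falls by at most $(b-a)/(k-b)\le c_2\varepsilon^2$. Also $K(x_a)\le K(x)$. Subtracting the two displays and applying Lemma 1,

$$|B|(1-\varepsilon)\lambda K(x)\ge\lambda\sum_{m\in B}\Delta_m\ge|B|\big(\lambda K(x)-c_2\varepsilon^2-O(c_1^2\varepsilon^2)\big)-4\omega .$$

Now $\varepsilon\lambda K(x)\ge\alpha(1-\alpha)c_1\varepsilon^2/2$. Choosing first $c_1$ and then $c_2$ small gives $|B|\le C\omega\varepsilon^{-2}$.

*3) Summing over windows.* Discard the last $\lceil\delta N\rceil$ of the first $k$ steps. Cover the rest, working backwards, by windows of the greatest permitted length. Because $N\varepsilon^2\delta\ge C$, each window except the last multiplies $x$ by at least $1+c_2\varepsilon^2/2$. So there are $O(\varepsilon^{-2}\log(1/\delta))$ windows.

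*4) Redundant steps.* Their number among the first $k$ steps is $n_0=\dim\ker P_{S_k}$. The equation for $y_k$ implies $y_k^2+\lambda y_k\ge\alpha\lambda$, so $y_k\ge\sqrt{\alpha\lambda}-\lambda$. For small $\lambda$ it follows that

$$\partial_\lambda\log Q_k=k/q_k\le CN/\sqrt\lambda.$$

Take $\lambda$ to be the power of $2$ in $(\delta^2/2,\delta^2]$. By (9),

$$n_0\log2\le\psi_{2\lambda}(S_k)-\psi_\lambda(S_k)\le C\delta N+2\omega .$$

Adding the counts from parts 2–4 proves the lemma. ∎

## Appendix D. Three Lemmas on Random Graphs

Throughout, $G$ is a balanced SBM.

**Lemma 3.** Let $1\le x\le d$. Fix at most $e^{xN}$ sets of graphs, each of probability at least $1/2$. Whp, $G$ can be moved into any one of them by changing at most $CN\sqrt{xd}$ edges.

*Proof.* Let $F$ be the edit distance from $G$ to one of the sets. Its edge-exposure martingale has increments at most $1$. The conditional variances sum to at most the expected number of edges, which is $O(Nd)$. Freedman's inequality [12] gives

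$$\Pr(|F-\mathbb EF|\ge u)\le2\exp\big(-cu^2/(Nd+u)\big).$$

For $u=CN\sqrt{xd}$ with $C$ large, this is at most $e^{-2xN}$. Since $\Pr(F=0)\ge1/2$, we have $\mathbb EF\le u$. A union bound finishes the proof. ∎

**Lemma 4.** Let $H$ be symmetric with zero diagonal. Suppose its entries above the diagonal are independent, centred, bounded by $C/\sqrt d$ and of variance at most $C/N$. Let $H^g$ be symmetric with independent centred Gaussian entries, the same off-diagonal variances, and diagonal variances at most $C/N$. If the second and third derivatives of $\Phi$ in each entry are bounded by $\Lambda$, then

$$|\mathbb E\Phi(H)-\mathbb E\Phi(H^g)|\le C\Lambda N/\sqrt d .$$

*Proof.* Replace the entries one at a time, as in Lindeberg's method [13]. By Taylor's theorem, an off-diagonal entry costs $O(\Lambda/(N\sqrt d))$ and a diagonal entry costs $O(\Lambda/N)$. ∎

**Lemma 5.** If $\bar d$ is within $1$ of the expected degree, then whp

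$$\|\bar d\,D^{-1/2}AD^{-1/2}-A\|_F^2\le CN\sqrt d.$$

*Proof.* Whp all degrees $d_i$ lie in $[\bar d/2,2\bar d]$, by Chernoff's bound, and $\sum_i(d_i-\bar d)^2\le Nd^{3/2}$, by Markov's inequality. Then

$$\sum_{i,j}A_{ij}\Big(\frac{\bar d}{\sqrt{d_id_j}}-1\Big)^2\le C\sum_i\frac{d_i(d_i-\bar d)^2}{\bar d^{\,2}}\le CN\sqrt d. \qquad ∎$$

## Appendix E. Proof of Theorem 3

Let $A$ be the adjacency matrix of an ER graph and put $X=-A/\sqrt d$. Choose any $d_0\le d$ with $d_0\to\infty$, and set $\eta=d_0^{-1/12}$.

*1) Eigenvalues do not cluster.* We claim that whp every interval of length $2\eta$ contains $O(\eta N)$ eigenvalues of $X$. Since $\mathbb EX$ is a rank-one matrix plus a multiple of $I$, it suffices to treat $H=X-\mathbb EX$.

Put $\Phi(H)=\operatorname{Im}\operatorname{tr}(H-E-i\eta)^{-1}$. A matrix from the Gaussian orthogonal ensemble (GOE), with entry variances of order $1/N$, has on average at most $CN|J|$ eigenvalues in any interval $J$ [14]. Lemma 4 with $\Lambda=C\eta^{-4}$ therefore gives $\mathbb E\Phi(H)\le CN$.

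Changing one row and column changes $\Phi$ by $O(1/\eta)$. By Azuma's inequality, $\Phi(H)\le CN$ outside an event of probability $e^{-cN\eta^2}$. A union bound over $E\in\eta\mathbb Z\cap[-1/\eta,1/\eta]$ proves the claim in this range. Outside the range there are at most $\eta^2\|H\|_F^2$ eigenvalues, which is whp at most $\eta N$ by Markov's inequality.

*2) Stability.* Assume the claim in part 1. Let $X'$ be symmetric with $\|X'-X\|_F^2\le\rho^2:=CN/\sqrt{d_0}$. Let $P$ and $P'$ be any $k$-projectors of $X$ and $X'$, and let $E$ be the $k$th lowest eigenvalue of $X'$. Write $\Pi_-,\Pi_0,\Pi_+$ for the spectral projectors of $X$ below, on and above $[E-\eta,E+\eta]$.

Eigenpairs $(\mu,u)$ of $X$ and $(\mu',u')$ of $X'$ satisfy $(\mu'-\mu)u^Tu'=u^T(X'-X)u'$. Summing squares gives

$$\|(I-P')\Pi_-\|_F^2+\|P'\Pi_+\|_F^2\le\rho^2/\eta^2 .$$

Also

$$P'-\Pi_-=P'\Pi_0+\big[P'\Pi_+-(I-P')\Pi_-\big].$$

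Taking traces gives $|k-\operatorname{rank}\Pi_-|\le C\eta N+\rho^2/\eta^2=O(\eta N)$. The ranges of $P$ and $\Pi_-$ are nested. Hence $P'-P$ is a matrix of rank $O(\eta N)$ plus one of Frobenius norm at most $\rho/\eta$.

Now $\psi_\lambda(S)$ is the sum of $\log(\min(y,1)^2+\lambda)$ over the singular values $y$ of $M_SP$. This function of $y$ is $\lambda^{-1/2}$-Lipschitz and has total variation $\log(1+1/\lambda)$. Apply singular value interlacing to the low-rank term and Mirsky's inequality to the other. For all $S$ and all $\lambda\in[d_0^{-1/6},1]$,

$$|\psi_\lambda(S;P')-\psi_\lambda(S;P)|\le C\eta N\log(1+1/\lambda)+\sqrt{N/\lambda}\,\frac\rho\eta\le CNd_0^{-1/12}\log d_0=:\omega. \tag{12}$$

*3) Indifference.* For each graph, let $F_{S,\lambda}$ be the minimum of $\psi_\lambda(S)$ over the $k$-projectors of $-A$. The ER distribution is invariant under relabelling, so we may choose a median of $F_{S,\lambda}$ depending only on $|S|$ and $\lambda$.

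For each $S$ and each power of two $\lambda\in[d_0^{-1/6},1]$, consider the events that $F_{S,\lambda}$ is at most, or at least, this median. For large $N$ there are fewer than $e^N$ such events. By Lemma 3, whp our graph is within $CN\sqrt d$ edge changes of each. These changes move $X$ by $O(N/\sqrt d)$ in squared Frobenius norm. So (12) places every $\psi_\lambda(S;P)$ within $\omega$ of the corresponding median.

Applying (12) again, every $k$-projector of every $X'$ as in part 2 is $(d_0^{-1/6},4\omega)$-indifferent. Use Lemma 2 with $\varepsilon=1/\log d_0$ and $\delta=d_0^{-1/13}$, which is permitted because $2/13<1/6$. For each such projector and every ordering,

$$\tau_m\ge(1-1/\log d_0)\tau_m^*\quad\text{for all but }O(Nd_0^{-1/13})\text{ indices }m\le k. \tag{13}$$

*4) The Laplacians.* For (a), take $d_0=d$ and $X'=\sqrt d\,(L-I)$. Lemma 5 gives the required bound on $\|X'-X\|_F$.

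For (b), we use [15, Theorem 1]: if $\log N\ll d\ll N$, the random $d$-regular graph can be coupled to contain, whp, a uniformly random graph with a prescribed number $(1-o(1))Nd/2$ of edges. The latter can be coupled with the ER graph with $p=d/N$ to differ whp in $o(Nd)$ edges, by taking initial segments of one random ordering of the vertex pairs. So the adjacency matrix $A'$ of the regular graph satisfies $\|X'-X\|_F^2=o(N)$, where $X'=-A'/\sqrt d$. Both its Laplacians have the same $k$-projectors as $X'$. Now let $d_0\to\infty$ sufficiently slowly.

Finally, at least $h^*(s/(1-\varepsilon))-1$ indices satisfy $(1-\varepsilon)\tau_m^*>s$. The function $\log h^*$ is Lipschitz in $\log s$, with constant $1/(2(1-\alpha))$. Thus (13) gives (5) and its analogue in (b). ∎

## Appendix F. Proof of Theorem 4

We compare $L$ with a Gaussian matrix, and then integrate by parts over rotations that mix eigenvectors from the two sides of the band edge.

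### A. The Comparison Model

Call two sequences of matrices *close* if their difference is a matrix of rank $o(N)$ plus one of Frobenius norm $o(\sqrt N)$. All degrees have the same mean $\bar d$ and the same variance $V\asymp d$. Put $H=-(A-\mathbb EA)/\sqrt V$. Its off-diagonal variances lie in $[c/N,C/N]$ and sum to $1$ in each row.

- For the normalised Laplacian, $X=\bar d(L-I)/\sqrt V$ is whp close to $H$, by Lemma 5. Put $\nu=\delta_0$.
- For the combinatorial Laplacian, $X=(L-\bar dI)/\sqrt V$ is close to $(D-\bar dI)/\sqrt V+H$. Two standardised degrees are asymptotically independent standard Gaussians. Their empirical law in each block therefore tends in probability to $\nu=\mathcal N(0,1)$.

Fix a diagonal matrix with the same entries in each block, at most $d$ distinct values, bounded mean square entry, and empirical law tending to $\nu$. Let $\mathcal Z$ be the set of its rearrangements within blocks, so $|\mathcal Z|\le d^N$. Matching entries in sorted order shows that, whp, $X$ is close to $Z+H$ for some $Z=Z(G)\in\mathcal Z$.

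Choose $H^g=H_1+W$ as in Lemma 4. Here $W$ is GOE with off-diagonal variance $\theta/N$, for a small fixed $\theta>0$, and $H_1$ is an independent Gaussian matrix with zero diagonal.

Let $\nu_t$ be the free convolution of $\nu$ with the semicircle law of variance $t$. (For Gaussian $\nu$, the law $\nu_1$ was identified for Laplacian-type matrices in [18].) We need two facts about it.

*Convergence.* For fixed $r$ and any deterministic sequence $Z\in\mathcal Z$, the empirical spectral law of $Z+H_1+rW$ tends in probability to $\nu_t$, where $t=1-\theta+\theta r^2$. Indeed, by the canonical equations for matrices with independent entries [16], its Stieltjes transform is asymptotically the average over blocks of the unique upper half-plane solution of

$$\phi_j=\int\frac{d\nu(x)}{x-z-\sum_lt_{jl}\phi_l}.$$

Here $t_{jl}$ is the total variance from a vertex of block $j$ into block $l$. Every row of $(t_{jl})$ sums to $t$ in the limit, so the $\phi_j$ coincide and solve the equation defining $\nu_t$.

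*Smoothness.* The quantile function $\gamma(y,t)$ of $\nu_t$ is smooth on $(0,1)\times(0,\infty)$, with $\partial_y\gamma>0$. For $\nu=\delta_0$ this is explicit.

For Gaussian $\nu$, we use Biane's description [17]. The function $w=z+t\phi(z)$ extends continuously to real $z$, where the density is $\operatorname{Im}w/(\pi t)$ and

$$\operatorname{Im}w=\inf\Big\{u\ge0:\ t\int\frac{d\nu(x)}{(x-\operatorname{Re}w)^2+u^2}\le1\Big\}.$$

The integral diverges at $u=0$, so $\operatorname{Im}w>0$ and $t\int|x-w|^{-2}d\nu=1$. The strict triangle inequality gives $|t\int(x-w)^{-2}d\nu|<1$. The implicit function theorem, applied to $z=w-t\int(x-w)^{-1}d\nu$, now shows that $w$ is smooth in $(z,t)$. Integrating the Stieltjes transform gives the distribution function

$$-\frac1\pi\operatorname{Im}\Big[\int\log(x-w)\,d\nu(x)+\frac{(w-z)^2}{2t}\Big].$$

This is smooth with positive $z$-derivative, which proves the fact.

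### B. Transfer to the Graph

Let $T^g_\lambda(Z,S)$ be $T_\lambda(S)$ computed from the $k$-projector of $Z+H^g$.

**Lemma 6.** Fix $\lambda>0$. Uniformly in $Z\in\mathcal Z$ and $S$, we have $\operatorname{Var}T^g_\lambda(Z,S)=o(N^2)$. Whp, uniformly in $S$, the graph satisfies

$$T_\lambda(S)=\mathbb E_{H^g}T_\lambda^g(Z(G),S)+o(N).$$

*Proof.* Fix a smooth compactly supported $f:\mathbb R\to[0,1]$. Let $\Phi(Y)$ be either $\operatorname{tr}f(Y)$ or $\operatorname{tr}(M_Sf(Y)M_S^T+\lambda I)^{-1}$. Constants in this proof may depend on $f$ and $\lambda$.

The statistic $\Phi$ is $O(N)$, and is $O(1)$-Lipschitz in $f(Y)$ for the trace norm $\|\cdot\|_1$. If $Y$ and $Y'$ are close, then $\|f(Y)-f(Y')\|_1=o(N)$. To see this, note that it holds for resolvents by the resolvent identity, and that $f$ is a uniform limit of linear combinations of functions $(x-z)^{-1}$.

Apply Lemma 3 with $x=2\log d$ to the events that $\Phi(Z+H)$ is at most, or at least, its median, over all $Z$ and $S$. The permitted edge changes move $H$ by $o(\sqrt N)$ in Frobenius norm. So whp all these statistics are within $o(N)$ of their medians. As they are $O(N)$, they are also within $o(N)$ of their means.

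Write $f(Y)=\int\hat f(u)e^{iuY}du$. Duhamel's formula shows that its first three derivatives in any one entry have trace norm $O(1)$. Lemma 4 thus applies with $\Lambda=O(1)$. Consequently, whp and uniformly in $S$,

$$\Phi(X)=\mathbb E_{H^g}\Phi(Z(G)+H^g)+o(N).$$

In particular, the spectral law of $X$ tends to $\nu_1$. Moreover, $\Phi$ is $O(\sqrt N)$-Lipschitz in $Y$ for the Frobenius norm. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(Z+H^g)=O(1)$.

Given $\zeta>0$, choose $f$ within $\zeta/2$ of the indicator of $(-\infty,\gamma(\alpha_0,1)]$ in $L^1(\nu_1)$. For both $Y=X$ and $Y=Z+H^g$, whp $f(Y)$ is within $\zeta N$ of every $k$-projector of $Y$ in trace norm. The second statistic $\Phi$ is then within $\zeta N/\lambda^2$ of $T_\lambda(S)$, for all $S$. Letting $\zeta\downarrow0$ proves both statements. ∎

### C. The Gaussian Estimate

**Lemma 7.** Fix $0<\lambda\le1$ and deterministic sequences $Z\in\mathcal Z$ and $S$ with $|S|=k$. Let $\kappa$ be any subsequential limit of $N^{-1}\mathbb ET^g_\lambda(Z,S)$.

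1. We have $\kappa\le C\lambda^{-2/3}$.
2. For every $M>0$ there is a choice of $\lambda$, independent of the sequences, for which $\kappa>M$.

*Proof.* Write $T=T^g_\lambda(Z,S)$, $Y_0=Z+H_1$ and $Y=Y_0+W$. Along the subsequence, $\mathbb ET^2/N^2\to\kappa^2$ by Lemma 6. Let $(\mu_a,u_a)$ be the eigenpairs of $Y$ in increasing order, with independent uniform signs, and let $P$ be its $k$-projector. Put

$$R=M_S^T(P_S+\lambda I)^{-1}M_S,\qquad R_{ab}=u_a^TRu_b,\qquad \Gamma_{ab}=u_a^TY_0u_b,\qquad g_{ab}=\mu_b-\mu_a .$$

Since $0\preceq U_S^T(U_SU_S^T+\lambda I)^{-1}U_S\preceq I$, we have $0\le R_{aa}\le1$ for $a\le k$. Also $\operatorname{tr}R=T$, $\operatorname{tr}PR=k-\lambda T$ and $\operatorname{tr}PR^2\le T$. Hence

$$\sum_{a\le k}(1-R_{aa})=\lambda T,\qquad \Big|\sum_{b>k}(1+R_{bb})-T\Big|\le N,\qquad \sum_{a\le k<b}R_{ab}^2\le T. \tag{14}$$

*1) Integration by parts.* Given $Y_0$ and the eigenvalues, the eigenbasis has density proportional to $\exp\big(\frac N{2\theta}\sum_a\mu_a\Gamma_{aa}\big)$ with respect to Haar measure.

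Fix $a\le k<b$. Let $\partial$ differentiate along the rotation with $\partial u_a=u_b$ and $\partial u_b=-u_a$. Invariance of Haar measure gives

$$\mathbb E[\partial F]=\frac N\theta\,\mathbb E[g_{ab}\Gamma_{ab}F].$$

We have $\partial P=u_au_b^T+u_bu_a^T$ and $\partial R=-R(\partial P)R$. Therefore

$$\partial\Gamma_{ab}=\Gamma_{bb}-\Gamma_{aa},\qquad \partial R_{ab}=R_{bb}-R_{aa}-R_{aa}R_{bb}-R_{ab}^2.$$

Taking $F=\Gamma_{ab}$ and $F=R_{ab}$ gives

$$\frac N\theta\,\mathbb E[g_{ab}\Gamma_{ab}^2]=\mathbb E[\Gamma_{bb}-\Gamma_{aa}], \tag{15}$$

$$\mathbb E[(1-R_{aa})(1+R_{bb})]=1+\mathbb ER_{ab}^2+\frac N\theta\,\mathbb E[g_{ab}\Gamma_{ab}R_{ab}]. \tag{16}$$

*2) The upper bound.* Since $YY_0-Y_0Y=WY_0-Y_0W$,

$$\mathbb E\sum_{a,b}g_{ab}^2\Gamma_{ab}^2=\mathbb E\|WY_0-Y_0W\|_F^2\le CN .$$

Sum (16) over all $a\le k<b$, and use (14) and the Cauchy–Schwarz inequality. Dividing by $N^2$ and passing to the limit gives $\lambda\kappa(\kappa-1)\le1+C\sqrt\kappa$. This proves statement 1.

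*3) The diagonal of $\Gamma$.* Let $j/N\to y\in(0,1)$. By Ky Fan's minimum principle, the function

$$r\mapsto N^{-1}\,\mathbb E\sum_{a\le j}\mu_a(Y_0+rW)$$

is concave, and $N^{-1}\mathbb E\sum_{a\le j}u_a^TWu_a$ is a supergradient at $r=1$. Convergence of the spectral laws, with bounded second moments, shows that it tends to $\int_0^y\gamma(x,1-\theta+\theta r^2)\,dx$.

This limit may be differentiated under the integral. Indeed, the Hoffman–Wielandt inequality bounds the difference quotients of the integrand in $L^2(0,1)$, so they are uniformly integrable. Supergradients of convergent concave functions tend to the derivative of the limit wherever it exists. Since $\Gamma_{aa}=\mu_a-u_a^TWu_a$, we obtain

$$N^{-1}\sum_{a\le j}\mathbb E\Gamma_{aa}\longrightarrow\int_0^y(\gamma-2\theta\,\partial_t\gamma)(x,1)\,dx . \tag{17}$$

*4) The lower bound.* Put $\varepsilon_0=\min(\alpha_0,1-\alpha_0)/4$ and fix an integer $n\ge1$. For each $\varepsilon=2^{-i}\varepsilon_0$ with $1\le i\le n$, put $l=\lfloor\varepsilon N\rfloor$ and consider the index rectangle

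$$\mathcal R=(k-2l,\,k-l]\times(k+l,\,k+2l].$$

These rectangles are disjoint. By (14), one of them has $\mathbb E\sum_{\mathcal R}R_{ab}^2\le\mathbb ET/n$. Pass to a further subsequence on which its $\varepsilon$ is fixed.

The integrand in (17) is smooth near $\alpha_0$. Its integrals over the two intervals corresponding to the sides of $\mathcal R$ therefore differ by $O(\varepsilon^2)$. Summing (15) gives

$$\mathbb E\sum_{\mathcal R}g_{ab}\Gamma_{ab}^2\le(C\varepsilon^3+o(1))N .$$

Whp $\max_{\mathcal R}g_{ab}\le C\varepsilon$, by convergence of the quantiles. This maximum is always at most $C\|Y\|_F/\sqrt N$, so it is bounded in $L^2$. As $T\le N/\lambda$, it follows that

$$\mathbb E\sum_{\mathcal R}g_{ab}R_{ab}^2\le(C\varepsilon\kappa/n+o(1))N .$$

Now sum (16) over $\mathcal R$. By (14), the left side is at most $\lambda\mathbb E[T(T+N)]$. On the right, drop $\mathbb ER_{ab}^2$ and bound the last term by Cauchy–Schwarz, using the last two displays. In the limit,

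$$\varepsilon^2\le\lambda\kappa(\kappa+1)+C\varepsilon^2\sqrt{\kappa/n},$$

where $C$ does not depend on $n$ or $\lambda$.

Choose $n\ge4C^2M$, and then choose $\lambda$ with $\lambda M(M+1)<4^{-n}\varepsilon_0^2/2$. The last inequality is then impossible for $\kappa\le M$. This proves statement 2. ∎

### D. Conclusion

Take $\lambda$ from Lemma 7 with $M=s+2$. By Lemmas 6 and 7, whp every set of size $k$ has $T_\lambda(S)\ge(s+1)N$.

Apply the same lemmas with a sufficiently small fixed $\lambda'$. Whp every set of size $k$ also has

$$\dim\ker P_S\le\lambda'T_{\lambda'}(S)\le C\lambda'^{1/3}N\le\lambda N/2 .$$

Consider any ordering. Suppose that its first $k$ steps include $h$ harmful steps and $n_0$ redundant steps, so $n_0\le\lambda N/2$. By Lemma 1, each of these raises $T_\lambda$ by at most $1/\lambda$. Each other step raises it by at most $s/\alpha$. Therefore

$$(s+1)N\le T_\lambda(S_k)\le sN+\frac{h+n_0}\lambda .$$

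Hence $h\ge\lambda N/2$, and the theorem holds with $c(s)=\lambda/2$. ∎
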